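# A Threshold for Sign-Blind Spectral Estimates of Aggregate Fluctuations in Consensus Networks with Stable Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the aggregate fluctuations of a consensus network with $\alpha$-stable noise can be estimated from the Laplacian eigenvalues and the absolute values of the eigenvector entries. The bounds of Somarakis and Motee use only these data. For connected, undirected, weighted networks of $n$ agents, the answer changes at $\alpha_*=2-1/\sqrt2\approx1.293$. For $\alpha_*<\alpha\le2$, an explicit estimate is accurate within a factor that depends only on $\alpha$. For $0<\alpha<\alpha_*$ and all large $n$, we construct two weighted networks with identical data whose fluctuations differ by an explicit power of $n$. Our estimate loses no more than that power, up to a constant depending on $\alpha$, so the exponent is optimal. At $\alpha=\alpha_*$ we prove only that the loss is $O(\log^3n)$.

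**Index Terms.** Consensus, $\alpha$-stable noise, performance measures, fundamental limits, return probabilities.

## I. Introduction

Large networks are too complex to be assessed link by link, so their robustness is usually judged through a few spectral quantities. For consensus networks with white noise, nothing is lost in doing so. The steady-state variance is a multiple of the sum of the reciprocal nonzero Laplacian eigenvalues, and much of the theory of network coherence rests on this identity [2], [3].

Disturbances that arrive as shocks call for heavy-tailed models, in which the variance is infinite. For $\alpha$-stable noise, Somarakis and Motee [1] replaced the variance by a cumulative scale $\Sigma_\alpha$. They evaluated it for $\alpha=2$ and for uniformly weighted complete graphs, and proposed spectral upper bounds for other networks.

### A. Shortcomings of Spectral Estimates

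The main estimate of [1] depends on the eigenvalues $\lambda_k$ and the norms $\|q_k\|_\alpha$ of the eigenvectors. Its proof uses the finer data $|q_{ik}|$, but never the signs of the entries. We call any estimate built from the $\lambda_k$ and the $|q_{ik}|$ *sign-blind*.

The estimate of [1] is designed for nearly equal nonzero eigenvalues. Away from that regime it can be off by an arbitrarily large factor (Example 1). We ask how much of this loss is forced by discarding the signs.

The question has a physical meaning. Sign-blind data determine the law of each single agent's stationary output under white noise. They therefore contain everything that can be learned from Gaussian experiments in which one agent is observed at a time.

### B. Related Literature & Contributions

Put $\alpha_*=2-1/\sqrt2$ and

$$
\gamma(\alpha)=
\begin{cases}
\dfrac{\alpha}{2+2\alpha}, & 0<\alpha\le1,\\[2mm]
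\dfrac{2(2-\alpha)^2-1}{6-2\alpha}, & 1\le\alpha\le\alpha_*,\\[2mm]
0, & \alpha_*\le\alpha\le2.
\end{cases}\tag{1}
$$

For each fixed $\alpha\ne\alpha_*$, we prove that the best sign-blind estimate has worst-case loss of order exactly $n^{\gamma(\alpha)}$ over connected, undirected, weighted networks. Theorem 1 gives an explicit estimate that attains this order, and Theorem 2 constructs networks that rule out any improvement. Thus the signs can be ignored at constant cost throughout $(\alpha_*,2]$, while for Cauchy noise ignoring them costs $n^{1/4}$.

The closest earlier work is [1], whose estimates come with no guarantee on their ratio to $\Sigma_\alpha$. The basis-free form of our data is known as graph angles [4] or vertex spectral measures [5]. It is classical that eigenvalues and angles need not determine a graph [4]. Coulhon's extrapolation [8] relates different $\ell^p$ norms of a heat kernel, but it concerns the worst starting node, whereas $\Sigma_\alpha$ sums over all nodes. Hermon and Kozma [9] showed that average total variation mixing, which is related to the case $\alpha=1$, is sensitive to small changes of the weights. Their perturbations are not required to preserve spectral data. We know of no earlier result on the threshold or the exponents in (1).

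We borrow several tools. The upper bound uses spectral embedding [5], a variant of the radial normalization in [6], and truncation in the spirit of spectral profile arguments [7]. The construction uses Naimark's dilation of a tight frame and the double cover that turns a diagonally dominant matrix into a Laplacian [10], [11].

## II. Preliminaries

For a vector, $|\xi|$ is the Euclidean norm. For a matrix, $\|X\|_p^p=\sum_{i,j}|X_{ij}|^p$ is taken entrywise, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\alpha$, and $a\asymp b$ if both directions hold. Let $J=\frac1n\mathbf 1\mathbf 1^T$ and $M_n=I-J$.

**Assumption 1.** A network is a connected undirected graph on $n\ge2$ nodes with link weights $a_{ij}\ge0$.

Its Laplacian is $L=Q\Lambda Q^T$, where $Q=[q_{ik}]$ is orthogonal and the eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The matrix $P_t=e^{-tL}$ is the transition matrix of the random walk with jump rates $a_{ij}$. The matrix $F_t=P_t-J$ has entries

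$$
f_{ij}(t)=\sum_{k=2}^nq_{ik}q_{jk}e^{-\lambda_kt}.
$$

We use the following standard facts without comment.

1. $F_t$ is positive semidefinite, $F_t\mathbf 1=0$, and $F_{s+t}=F_sF_t=P_sF_t$.
2. $-1/n\le f_{ij}(t)\le1$ and $\sum_j|f_{ij}(t)|\le2$.
3. Both $f_{ii}(t)$ and $\sum_j|f_{ij}(t)|$ are nonincreasing in $t$.

## III. Problem Statement

Consider the system

$$
dx_t=-Lx_t\,dt+dz_t,\qquad y_t=M_nx_t,
$$

driven by independent $\alpha$-stable Lévy motions of equal scale, with $0<\alpha\le2$. The cumulative scale is the sum of the $\alpha$-th powers of the scale parameters of the steady-state outputs. In the normalization of [1],

$$
\Sigma_\alpha(L)=\frac1\alpha\int_0^\infty\|F_t\|_\alpha^\alpha\,dt.\tag{2}
$$

We take (2) as the definition.

**Definition 1.** A *sign-blind estimate* is a function $U$ of $\Lambda$ and $[\,|q_{ik}|\,]$ such that $\Sigma_\alpha\le U$ for every network on $n$ nodes and every orthonormal eigenbasis. Its *loss* is the supremum of $U/\Sigma_\alpha$. The infimum of the losses of all sign-blind estimates is denoted by $\Delta_\alpha(n)$.

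No continuity or computability is required of $U$.

**Definition 2.** Two symmetric matrices are *twins* if they equal $Q\Lambda Q^T$ and $Q'\Lambda Q'^T$, with $\Lambda$ diagonal, $Q$ and $Q'$ orthogonal, and $|q_{ik}|=|q'_{ik}|$ for all $i,k$.

If $L$ and $L'$ are twin Laplacians, then $\Delta_\alpha(n)\ge\Sigma_\alpha(L')/\Sigma_\alpha(L)$. Our objective is to find the order of $\Delta_\alpha(n)$.

## IV. Bounds Based on Return Probabilities

The centered return probabilities $f_{ii}(t)=\sum_{k\ge2}q_{ik}^2e^{-\lambda_kt}$ do not depend on signs. Define

$$
U_\alpha(L)=\frac4\alpha\times
\begin{cases}
\displaystyle n^{2-2\alpha}\int_0^\infty\Big(\sum_i\min\{1,nf_{ii}(t)\}\Big)^\alpha dt, & 0<\alpha\le1,\\[3mm]
\displaystyle\sum_i\int_0^\infty f_{ii}(t)^{\alpha-1}\min\{1,nf_{ii}(t)\}\,dt, & 1\le\alpha\le2.
\end{cases}\tag{3}
$$

**Theorem 1.** *Under Assumption 1, for every $\alpha\in(0,2]$,*

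$$
1\le\frac{U_\alpha(L)}{\Sigma_\alpha(L)}\lesssim
\begin{cases}
n^{\gamma(\alpha)}, & \alpha\ne\alpha_*,\\
\log^3n, & \alpha=\alpha_*.
\end{cases}
$$

*Proof.* If $f_{jj}\le f_{ii}$, then $|f_{ij}|\le f_{ii}$ by positive semidefiniteness. For $\alpha\ge1$, symmetry therefore gives

$$
\|F_t\|_\alpha^\alpha\le2\sum_i\sum_{j:\,f_{jj}\le f_{ii}}|f_{ij}|^\alpha\le2\sum_if_{ii}^{\alpha-1}\min\{2,nf_{ii}\}.
$$

For $\alpha<1$, combine the case $\alpha=1$ with Hölder's inequality

$$
\|F_t\|_\alpha^\alpha\le n^{2-2\alpha}\|F_t\|_1^\alpha.\tag{4}
$$

This proves $\Sigma_\alpha\le U_\alpha$. Also $U_2\le2\sum_{k\ge2}\lambda_k^{-1}=8\Sigma_2$. It remains to bound $U_\alpha$ for $\alpha<2$.

For $u,v>0$, set

$$
N_t(v)=\sum_i\min\{1,vf_{ii}(t)\},\qquad
K_t(u)=\sum_{i,j}\min\{|f_{ij}(t)|,\,uf_{ij}(t)^2\}.
$$

Let $\pi(\xi)=\xi/\max\{1,|\xi|\}$ be the projection onto the unit ball. Given $t,v>0$, define

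$$
\phi_i=\sqrt v\,F_te_i,\qquad \Gamma=\sum_i\pi(\phi_i)\pi(\phi_i)^T,
$$

where $e_i$ is the $i$-th coordinate vector. Then $0\preceq\Gamma\preceq vI$ and $\operatorname{tr}\Gamma=N_{2t}(v)\le N_t(v)$.

We need two claims, both proved in the Appendix. The first bounds return probabilities at time $t$ by the full response at another time $s$.

**Claim 1.** *Let $\Pi$ be an orthogonal projector with $\Pi\Gamma\Pi\preceq uI$. For all $s>0$, $0<\epsilon\le1$ and $R\ge1$,*

$$
\operatorname{tr}(\Pi\Gamma)\le2\epsilon N_t(v)+\frac2\epsilon K_s(u)+\Big(\frac st+2\sqrt{\frac un}\Big)W,
$$

*where*

$$
W=2\sum_{j\ge0:\,4^j\le R}2^jN_t(4^{-j}v)+\mathbb 1_{\{R<v\}}\sqrt{v\operatorname{rank}(\Pi)\,N_t(v/R)}.
$$

The second reverses (4) after integration in time.

**Claim 2.** *If $0<\alpha<1$, then $n^{2-2\alpha}\int_0^\infty\|F_t\|_1^\alpha\,dt\lesssim\Sigma_\alpha$.*

*Step 1: exponents.* Put $p=\min\{\alpha,1\}$, $\delta=\max\{\alpha-1,0\}$, $\gamma=\gamma(\alpha)$, and

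$$
\nu(v)=\int_0^\infty N_t(v)^p\,dt,\qquad \chi(u)=\int_0^\infty K_t(u)^p\,dt.
$$

Let $B=\alpha\Sigma_\alpha$ if $\alpha\ge1$, and $B=\int_0^\infty\|F_t\|_1^\alpha dt$ if $\alpha<1$. Entry by entry, we obtain

$$
\chi(u)\le u^\delta B,\qquad\text{and, if }1<\alpha<2,\qquad
\int_0^\infty\chi(u)u^{-\alpha}du=\frac{B}{\delta(1-\delta)}.\tag{5}
$$

Define

$$
b=\frac{\gamma+\delta}{p},\qquad
\kappa=\begin{cases}\dfrac{1-2b}{2-2b}, & b<1/2,\\[2mm] 1/4, & b\ge1/2.\end{cases}
$$

Then $0<b<1$ and $0<\kappa<1/2$. For $\alpha<\alpha_*$ we have $b(1+p-\delta)=1/2$, which gives

$$
(\kappa-\delta)(1-b)=\gamma>0.\tag{6}
$$

For $\alpha\ge\alpha_*$ we have $b=\delta$. If also $\alpha<3/2$, then $(\kappa-\delta)(1-\delta)=(2-\alpha)^2-\frac12$. Hence $\kappa=\delta$ at $\alpha_*$, and $\kappa<\delta$ on all of $(\alpha_*,2)$.

*Step 2: a recursive inequality.* Let $c\in(0,1)$ be a constant to be chosen, and let $0<v\le cn$. Put $R_\ell=2^{\ell/(1-b)}$, and let $\ell_v$ be the least integer $\ell\ge0$ with $R_\ell\ge v$.

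For $\ell<\ell_v$, let $\Pi_\ell$ be the spectral projector of $\Gamma$ for the interval $(2^{-\ell-1}v,2^{-\ell}v]$. Let $\Pi_{\ell_v}$ be the one for $[0,2^{-\ell_v}v]$. These projectors sum to $I$, and

$$
v\operatorname{rank}\Pi_\ell\le2^{\ell+1}N_t(v)\qquad(\ell<\ell_v).
$$

No rank bound is needed for $\ell=\ell_v$, because $R_{\ell_v}\ge v$.

Apply Claim 1 to $\Pi_\ell$ with $u=2^{-\ell}v$, $R=R_\ell$, $\epsilon=\epsilon_\ell$ and $s=\epsilon_\ell2^{-\kappa\ell}t$, where

$$
\epsilon_\ell=c\times
\begin{cases}
2^{-(\delta-\kappa)\ell/3}, & \alpha>\alpha_*,\\
(2+\log_2n)^{-1}, & \alpha=\alpha_*,\\
2^{-(\kappa-\delta)(\ell_v-\ell)/3}, & \alpha<\alpha_*.
\end{cases}
$$

Sum over $\ell$, raise to the power $p$ using subadditivity, and integrate in $t$. The left side becomes $\nu(v)/2$. With Cauchy–Schwarz for the square root, we get

$$
\nu(v)\lesssim\sum_{\ell=0}^{\ell_v}\Big[\epsilon_\ell^p\,\nu(v)+\big(\epsilon_\ell^p+c^{p/2}2^{-p(1/2-\kappa)\ell}\big)w_\ell(v)\Big]+D(v),\tag{7}
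$$

where the implied constant does not depend on $c$, and

$$
w_\ell(v)=2^{-p\kappa\ell}\Big[\sum_{j\ge0:\,4^j\le R_\ell}2^{pj}\nu(4^{-j}v)+2^{p\ell/2}\sqrt{\nu(v)\,\nu(v/R_\ell)}\Big],
$$

$$
D(v)=\sum_{\ell=0}^{\ell_v}\epsilon_\ell^{-2}\,2^{\kappa\ell}\,\chi(2^{-\ell}v).
$$

*Step 3: absorption.* For $g\ge0$ on $(0,cn]$, define

$$
\|g\|_*=\sup_{0<v\le cn}v^{-pb}g(v)\quad(\alpha<\alpha_*),\qquad
\|g\|_*=\int_0^{cn}g(v)v^{-\alpha}dv\quad(\alpha\ge\alpha_*).
$$

Both norms satisfy $\|g(\cdot/R)\|_*\le R^{-pb}\|g\|_*$ for $R\ge1$, and $\|\sqrt{gh}\|_*^2\le\|g\|_*\|h\|_*$. Moreover $\|\nu\|_*<\infty$, because $\nu(v)\le v^p\int_0^\infty(\operatorname{tr}F_t)^pdt$ and $b<1$.

Since $2^{\ell}=R_\ell^{1-b}$,

$$
\|w_\ell\|_*\le2^{-p\kappa\ell}\Big[\sum_{j\ge0:\,4^j\le R_\ell}2^{pj(1-2b)}+R_\ell^{p(1/2-b)}\Big]\|\nu\|_*\lesssim\|\nu\|_*.
$$

Indeed, the bracket is $\lesssim R_\ell^{p(1/2-b)}=2^{p\kappa\ell}$ if $b<1/2$, and $\lesssim\ell+1$ otherwise.

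In each case $\sum_\ell\epsilon_\ell^p\lesssim c^p$. At $\alpha_*$ this holds because $p=1$ and at most $2+\log_2n$ indices occur. So the sum in (7) has norm $\lesssim c^{p/2}\|\nu\|_*$. For the supremum norm this follows pointwise in $v$. For the integral norm it follows term by term, since $\epsilon_\ell$ then does not depend on $v$.

Fix $c=c(\alpha)$ small enough to absorb this sum into the left side. Then $\|\nu\|_*\lesssim\|D\|_*$.

*Step 4: the three regimes.* If $\alpha\ge\alpha_*$, then (5) gives

$$
\|D\|_*\lesssim B\sum_{0\le\ell\le1+\log_2n}\epsilon_\ell^{-2}2^{(\kappa-\delta)\ell}.
$$

This is $\lesssim B$ for $\alpha>\alpha_*$, and $\lesssim B\log^3n$ for $\alpha=\alpha_*$.

If $\alpha<\alpha_*$ and $v\ge1$, then $2^{\ell_v}\le2v^{1-b}$. By (5) and (6),

$$
D(v)\lesssim v^\delta2^{(\kappa-\delta)\ell_v}B\lesssim v^{\delta+\gamma}B=v^{pb}B.
$$

For $v<1$ we have $\ell_v=0$ and $D(v)\lesssim\chi(v)=v^p\chi(1)\le v^{pb}B$. Thus $\|D\|_*\lesssim B$ in this regime too.

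Finally, note that $\nu(v)\le c^{-p}\nu(cv)$ for all $v$. If $\alpha\le1$, it follows that

$$
U_\alpha\asymp n^{2-2\alpha}\nu(n)\lesssim n^{2-2\alpha}n^\gamma B\lesssim n^\gamma\Sigma_\alpha,
$$

where the last step uses Claim 2 when $\alpha<1$. If $1<\alpha<2$, then for $f>0$,

$$
f^{\alpha-1}\min\{1,nf\}\le f\min\{n,1/f\}^{2-\alpha}\le\int_0^n\min\{1,vf\}v^{-\alpha}dv.
$$

Hence $U_\alpha\lesssim\int_0^{cn}\nu(v)v^{-\alpha}dv\lesssim n^\gamma\|\nu\|_*$. The bounds on $\|D\|_*$ finish the proof. ∎

## V. Limits of Sign-Blind Estimates

We now show that the power of $n$ in Theorem 1 cannot be reduced. In the first network below, almost all agents form one well-mixed community. In its twin, the same agents split into two weakly coupled halves.

**Theorem 2.** *Let $0<\alpha<\alpha_*$. For every sufficiently large $n$, there are weighted networks on $n$ nodes whose Laplacians $L$ and $L'$ are twins with simple spectrum, and*

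$$
\Sigma_\alpha(L')\gtrsim n^{\gamma(\alpha)}\,\Sigma_\alpha(L).
$$

*Proof.* Put $\vartheta=\min\{\alpha,2-\alpha\}$ and $b=1/(2+2\vartheta)$. Let $k$ be the power of two with $n^b\le n/k<2n^b$, and set

$$
m=\Big\lfloor\frac n{2k}\Big\rfloor-5,\qquad r=\frac12\sqrt{\frac km}.
$$

For large $n$,

$$
m\asymp n^b,\qquad r\asymp m^\vartheta,\qquad 2\le r\le k/2,\qquad 10k\le n-2km<12k.\tag{8}
$$

*Step 1: twin matrices.* Denote the coordinate vectors of $\mathbb R^{3k}$ by $\mathsf x_j,\mathsf y_j,\mathsf z_j$ for $1\le j\le k$. With $\sigma=k^{-1/2}$ and $\tau=\sqrt{1-1/k}$, define the projector

$$
E=\sum_j(\tau\mathsf x_j+\sigma\mathsf y_j)(\tau\mathsf x_j+\sigma\mathsf y_j)^T+\frac1k\Big(\sum_j\mathsf z_j\Big)\Big(\sum_j\mathsf z_j\Big)^T.
$$

Append $3k-4$ auxiliary coordinates, and let

$$
A=\big(E+r(I_{3k}-E)\big)\oplus I_{k-1}\oplus rI_{2k-3}.
$$

Obtain $A'$ from $A$ by exchanging the coordinates $\mathsf y_j$ and $\mathsf z_j$ for every $j$. The next claim is proved in the Appendix.

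**Claim 3.** *The matrices $A$ and $A'$ are twins.*

In particular, they have the same diagonal.

*Step 2: twin networks.* Give each coordinate $c$ a size $s_c$, equal to $m$ for the $\mathsf y_j$ and to $1$ for all others. Define

$$
G_{cd}=\max\{|A_{cd}|,|A'_{cd}|\}\quad(c\ne d),\qquad
\rho_c=A_{cc}-\sum_{d\ne c}G_{cd}\sqrt{s_d/s_c}.
$$

Let $\eta=(r-1)\sigma\tau\le1/(2\sqrt m)$. Up to symmetry, the nonzero entries of $G$ are

$$
G_{\mathsf x_j\mathsf y_j}=G_{\mathsf x_j\mathsf z_j}=\eta,\qquad
G_{\mathsf y_j\mathsf y_l}=G_{\mathsf z_j\mathsf z_l}=\frac{r-1}k\quad(j\ne l).
$$

Therefore

$$
\rho_{\mathsf x_j}\ge1-\eta(\sqrt m+1)\ge0,\qquad
\rho_{\mathsf y_j}=1-\frac\eta{\sqrt m}\ge\frac12,\qquad
\rho_{\mathsf z_j}=1-\eta\ge0,
$$

and $\rho_c>0$ on the auxiliary coordinates.

For each coordinate $c$, take two groups $c^{+}$ and $c^{-}$ of $s_c$ nodes. This uses $2(km+5k-4)\le n$ nodes. Leave the others isolated for now. Let $L_0$ be the Laplacian with the following weights.

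- Two nodes of the same group are joined with weight $n$.
- A node of $c^+$ and a node of $c^-$ are joined with weight $\rho_c/(2s_c)$.
- For $c\ne d$ and signs $\varepsilon,\varepsilon'$, a node of $c^\varepsilon$ and a node of $d^{\varepsilon'}$ are joined with weight $(G_{cd}-\varepsilon\varepsilon'A_{cd})/(2\sqrt{s_cs_d})$.

All these weights are nonnegative. Define $L_0'$ in the same way from $A'$, and put

$$
L=L_0+M_n,\qquad L'=L_0'+M_n.
$$

In $L$ and $L'$, every pair of nodes has weight at least $1/n$.

Direct substitution shows that $\mathbb R^n$ is the orthogonal sum of three subspaces invariant under $L_0$, $L_0'$ and $M_n$.

1. Vectors equal to $\pm\xi_c/\sqrt{2s_c}$ on $c^\pm$ and zero elsewhere. Here $L_0$ and $L_0'$ act on $\xi$ as $A$ and $A'$, and $M_n$ acts as the identity.
2. The span of the vectors that are supported on a single group $c^\pm$ and have sum zero. Each such vector is an eigenvector of both $L_0$ and $L_0'$, with eigenvalue $ns_c+A_{cc}-\rho_c/2\ge n$.
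3. Vectors constant on each $c^+\cup c^-$. Here the action of $L_0$ and $L_0'$ involves only $G$ and the sizes, so it is the same for both.

Use the eigenbases from Claim 3 on the first subspace, and common eigenbases of $L$ and $L'$ on the other two. This shows that $L$ and $L'$ are twins.

*Step 3: the fluctuations of $L'$ are large.* Let $j\ne l$, $i\in\mathsf y_j^+$, $i'\in\mathsf y_l^+$ and $i''\in\mathsf y_l^-$. Decomposing $e_{i'}-e_{i''}$ along the three subspaces gives

$$
f'_{ii'}(t)-f'_{ii''}(t)=\frac1m\big[e^{-t(A'+I)}\big]_{\mathsf y_j\mathsf y_l}=\frac{e^{-2t}-e^{-(r+1)t}}{km}.
$$

For $t\in[1,2]$ this is $\gtrsim1/n$. Matching the nodes of $\mathsf y_l^+$ with those of $\mathsf y_l^-$ produces $k(k-1)m^2\asymp n^2$ disjoint pairs of such entries. Hence

$$
\Sigma_\alpha(L')\gtrsim n^{2-\alpha}.\tag{9}
$$

*Step 4: the fluctuations of $L$ are small.* Let $Y$ be the union of the groups $\mathsf y_j^\pm$, so $|Y|=2km$. In $L_0$, any two nodes of $Y$ are joined with weight at least $(r-1)/|Y|$. The total weight from a node of $Y$ to the complement of $Y$ is $\eta/\sqrt m\le1/m$.

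While it is in $Y$, the walk generated by $-L_0$ can thus be realized with an independent clock of rate $r-1$, at whose rings it moves to a uniform node of $Y$. Start the walk in $Y$. The clock fails to ring by time $t$ with probability $e^{-(r-1)t}$. The walk leaves $Y$ before the first ring with probability at most $1/m$. If neither happens, the walk is uniform on $Y$ at that ring. From then on its law stays within total variation distance $12k/n$ of the uniform law on all nodes.

Fewer than $12k$ starting nodes lie outside $Y$. Since $F_t=e^{-t}(e^{-tL_0}-J)$, we obtain

$$
\|F_t\|_1\le e^{-t}\Big[2n\Big(e^{-(r-1)t}+\frac1m+\frac{12k}n\Big)+24k\Big]\lesssim ne^{-rt}+ke^{-t}.\tag{10}
$$

If $\alpha\le1$, then (4), (8) and (10) give

$$
\Sigma_\alpha(L)\lesssim n^{2-2\alpha}\Big(\frac{n^\alpha}r+k^\alpha\Big)\asymp n^{2-\alpha}m^{-\alpha}.
$$

By (9), the ratio $\Sigma_\alpha(L')/\Sigma_\alpha(L)$ is $\gtrsim m^\alpha\asymp n^{\gamma(\alpha)}$.

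Now let $1<\alpha<\alpha_*$. The second invariant subspace has dimension $2k(m-1)$, so all but at most $14k$ eigenvalues of $L$ exceed $n$. Thus $\|F_t\|_2^2\le14k+1$ for $t\ge(\log n)/n$. For these times we use (10) and Hölder's inequality

$$
\|F_t\|_\alpha^\alpha\le\|F_t\|_1^{2-\alpha}\|F_t\|_2^{2\alpha-2}.
$$

For earlier times we use $\|F_t\|_\alpha^\alpha\le2n$. This gives

$$
\Sigma_\alpha(L)\lesssim\log n+k^{\alpha-1}\Big(\frac{n^{2-\alpha}}r+k^{2-\alpha}\Big)\asymp k.
$$

The ratio is therefore $\gtrsim n^{2-\alpha}/k\asymp n^{b+1-\alpha}=n^{\gamma(\alpha)}$.

*Step 5: simple spectrum.* Keep both eigenbases, and move the common nonzero eigenvalues to nearby distinct values. The row sums remain zero and the off-diagonal entries remain negative, so the new matrices are twin Laplacians. By dominated convergence in (2), a small enough move changes each value of $\Sigma_\alpha$ by at most a factor of two. ∎

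Theorems 1 and 2 together answer the question of Section III.

**Corollary 1.** *For every fixed $\alpha\in(0,2]\setminus\{\alpha_*\}$,*

$$
\Delta_\alpha(n)\asymp n^{\gamma(\alpha)}.
$$

*At the remaining index, $1\le\Delta_{\alpha_*}(n)\lesssim\log^3n$.*

Under unit white noise, the stationary output of agent $i$ has autocovariance $\frac12\int_s^\infty f_{ii}(t)\,dt$ at lag $s\ge0$. These autocovariances determine $U_\alpha$, and they agree for twin networks. So Corollary 1 also gives the best worst-case accuracy with which $\Sigma_\alpha$ can be predicted from the Gaussian statistics of single agents.

## VI. Examples

**Example 1 (One strong link).** Fix $n\ge3$ and let $L=M_n+w(e_1-e_2)(e_1-e_2)^T$ with $w>0$. Then $\lambda_2=1$ and $\lambda_n=1+2w$. Since $|f_{ij}(t)|\le e^{-t}$, both $\Sigma_\alpha$ and $U_\alpha$ stay bounded as $w\to\infty$. The bound of [1, Theorem 2] involves the differences $\lambda_n-\lambda_k$ and grows like $w^\alpha$. Its loss is therefore infinite even for fixed $n$.

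**Example 2 (Eigenvalues alone).** Let $1\le\alpha<2$, let $n$ be even, and let $L=M_n-(1-\epsilon)qq^T$ with $0<\epsilon<1$. Take for $q\perp\mathbf 1$ either a vector with entries $\pm n^{-1/2}$ or the unit vector along $e_1-\mathbf 1/n$. Both choices give Laplacians, with the same spectrum. As $\epsilon\to0$,

$$
\epsilon\alpha^2\Sigma_\alpha\to\|q\|_\alpha^{2\alpha}.
$$

The limit is $n^{2-\alpha}$ for the first choice and $O(1)$ for the second. So the constant loss above $\alpha_*$ cannot be achieved from eigenvalues alone when $\alpha<2$.

The first choice also shows that the eigenvalue-only inequality in Theorem 3 of the arXiv version of [1] cannot hold as stated. For $1<\alpha<2$, after multiplication by $\epsilon\alpha$, its right side tends to $\frac12+\int_\alpha^2n^{2-w}w^{-2}dw$. Its left side tends to the larger number

$$
\frac{n^{2-\alpha}}\alpha=\frac12+\int_\alpha^2n^{2-w}\Big(\frac1{w^2}+\frac{\ln n}w\Big)dw.
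$$

**Example 3 (Transitive networks).** If the network is vertex-transitive, then $f_{ii}=g/n$ with $g(t)=\sum_{k\ge2}e^{-\lambda_kt}$. For $\alpha_*<\alpha\le2$, Theorem 1 becomes

$$
\Sigma_\alpha\asymp n^{2-\alpha}\int_0^\infty\min\{g(t)^{\alpha-1},g(t)^\alpha\}\,dt,
$$

with no restriction on the ratio $\lambda_n/\lambda_2$.

## VII. Discussion

We have determined how far estimates based on eigenvalues and eigenvector magnitudes can be improved. For every $\alpha\ne\alpha_*$, formula (3) has the smallest possible worst-case loss, up to a constant depending on $\alpha$. Above $\alpha_*$, the return probabilities determine the order of the aggregate fluctuations of every network. Below $\alpha_*$, any estimate with a smaller order of loss must use the signs of the eigenvector entries.

Two questions remain open. We have not decided whether $\Delta_{\alpha_*}(n)$ is bounded. Also, the networks of Theorem 2 have unequal weights. Theorem 1 applies to unweighted graphs, but the optimal exponent within that class may be smaller.

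## Appendix

*Proof of Claim 1.* Let $H$, $\Xi$ and $\Theta$ be the matrices with rows

$$
h_i=\Pi\,\pi(\phi_i),\qquad \xi_i=\Pi\phi_i,\qquad \theta_i=\pi(\xi_i).
$$

Thus $\Xi=\sqrt v\,F_t\Pi$ and $H^TH=\Pi\Gamma\Pi\preceq uI$. Put $x_i=vf_{ii}(t)$. Since $|\phi_i|^2=vf_{ii}(2t)\le x_i$, we have $|\theta_i|\le\min\{1,\sqrt{x_i}\}$ and $\|\Theta\|_2^2\le N_t(v)$.

We first show that

$$
\sum_i|\theta_i|\,\zeta_i\le W\tag{11}
$$

when the $\zeta_i$ are the row norms of either $\Xi$ or $tL\Xi$. In both cases, the spectral expansion and the inequality $z^2e^{-z}\le1$ for $z\ge0$ give

$$
\zeta_i^2\le x_i,\qquad \sum_i\zeta_i^2\le v\operatorname{rank}\Pi.
$$

An index with $x_i\le R$ contributes to (11) at most

$$
\min\{x_i,\sqrt{x_i}\}\le2\sum_{j\ge0:\,4^j\le R}2^j\min\{1,4^{-j}x_i\}.
$$

At most $N_t(v/R)$ indices have $x_i>R$, and none do if $R\ge v$. Cauchy–Schwarz bounds their total contribution by the second term of $W$. This proves (11).

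The vectors $h_i$ and $\theta_i$ are nonnegative multiples of $\xi_i$, and $|h_i|\le|\theta_i|$ because $|\xi_i|\le|\phi_i|$. Hence

$$
\operatorname{tr}(\Pi\Gamma)=\|H\|_2^2\le\langle H,\Theta\rangle
=\langle H,(I-P_s)\Theta\rangle+\langle H,F_s\Theta\rangle+\langle H,J\Theta\rangle.\tag{12}
$$

For the first term, projection onto a convex set satisfies $|\theta_i-\theta_j|^2\le\langle\theta_i-\theta_j,\xi_i-\xi_j\rangle$. Summing over links with weights $a_{ij}$ and using (11) gives

$$
\langle\Theta,L\Theta\rangle\le\langle\Theta,L\Xi\rangle\le W/t.
$$

Since $(I-P_s)^2\preceq sL$, it follows that

$$
\langle H,(I-P_s)\Theta\rangle\le\frac12\|H\|_2^2+\frac s{2t}W.
$$

For the second term, $Z=H\Theta^T$ satisfies $|Z_{ij}|\le1$ and $\|Z\|_2^2\le uN_t(v)$. For real $f$ and $|z|\le1$,

$$
fz\le\frac{\epsilon z^2}u+\frac1\epsilon\min\{|f|,uf^2\}.
$$

Thus $\langle H,F_s\Theta\rangle=\langle F_s,Z\rangle\le\epsilon N_t(v)+K_s(u)/\epsilon$.

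For the third term, $|H^T\mathbf 1|\le\sqrt{un}$. Since $\sum_i\xi_i=0$, (11) gives

$$
|\Theta^T\mathbf 1|\le\sum_i|\xi_i-\theta_i|\le\sum_i|\theta_i||\xi_i|\le W.
$$

So $\langle H,J\Theta\rangle\le\sqrt{u/n}\,W$. Substituting the three bounds in (12) proves the claim. ∎

*Proof of Claim 2.* Let $\mathbb E$ denote the average over all ordered pairs $(i,j)$. Put

$$
h_t=nf_{ij}(t),\qquad d_t(i)=\sum_j|f_{ij}(t)|,\qquad
X(t)=\mathbb E|h_t|,\qquad Z(t)=(\mathbb E|h_t|^\alpha)^{1/\alpha}.
$$

Then $X(t)=\frac1n\sum_id_t(i)$ is nonincreasing and at most $2$. The claim states that $\int X^\alpha\lesssim\int Z^\alpha$.

Fix $T>0$ and $0<\epsilon\le1/2$. Put $s=\epsilon T$ and $V=\{j:d_s(j)\le\epsilon\}$, so that $|V^c|\le nX(s)/\epsilon$. Let $t\in[T,2T]$. Constants $C_\epsilon$ below depend only on $\epsilon$ and $\alpha$.

*(a) Reduction to $V\times V$.* Write $F=F_t$, and let $I_V$ be the coordinate projector onto $V$. Then

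$$
F^3=FI_VF^2+FI_{V^c}FI_VF+FI_{V^c}FI_{V^c}F.
$$

Multiplication by $F$ on either side increases $\|\cdot\|_1$ by a factor of at most $2$. For left multiplication by $FI_V$, the factor is at most $\epsilon$. Therefore

$$
\|F_{3t}\|_1\le4\epsilon\|F_t\|_1+4\sum_{i,j\in V^c}|f_{ij}(t)|.
$$

Now $|f_{ij}|\le f_{ij}+2/n$, and zero row and column sums give $\sum_{V^c\times V^c}f_{ij}=\sum_{V\times V}f_{ij}$. It follows that

$$
X(6T)\le4\epsilon X(T)+8\epsilon^{-2}X(s)^2+4\,\mathbb E[h_t\mathbb 1_{V\times V}].\tag{13}
$$

*(b) Large entries in $V$ dissipate.* Fix $i$, and put $a=2d_T(i)/n$ and $\varphi(t)=\sum_j(f_{ij}(t)-a)_+$. The set $S=\{l:f_{il}(t+s)>a\}$ has at most $n/4$ elements. So for $j\in V$,

$$
\sum_{l\in S}[P_s]_{jl}\le\frac14+\frac\epsilon2\le\frac12.
$$

Consequently,

$$
\varphi(t+s)=\sum_j(f_{ij}(t)-a)\sum_{l\in S}[P_s]_{jl}\le\varphi(t)-\frac12\sum_{j\in V}(f_{ij}(t)-a)_+.
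$$

Also $\int_T^{2T}[\varphi(t)-\varphi(t+s)]\,dt\le\int_T^{T+s}\varphi(t)\,dt\le s\,d_T(i)/2$. Averaging over $i$, we find that

$$
e(t)=\mathbb E\big[(h_t-2d_T(i))_+\mathbb 1_{\{j\in V\}}\big]
$$

has mean at most $\epsilon X(T)$ on $[T,2T]$. Call $t$ *good* if $e(t)\le2\epsilon X(T)$. The good times have measure at least $T/2$.

Let $\mu=\min\{|h_t|,2d_T(i),2d_T(j)\}$. By symmetry of $F_t$,

$$
\mathbb E[h_t\mathbb 1_{V\times V}]\le\mathbb E\mu+2e(t).
$$

Moreover $\mathbb E\mu^2\le4\,\mathbb E[d_T(i)d_T(j)]=4X(T)^2$. Apply $\mu\le\mu^2/\omega+\omega^{1-\alpha}\mu^\alpha$ with $\omega=X(T)/\epsilon$, and then Young's inequality. For good $t$ this yields

$$
\mathbb E[h_t\mathbb 1_{V\times V}]\le9\epsilon X(T)+C_\epsilon Z(t).\tag{14}
$$

*(c) Absorption.* Since $h_s\ge-1$ has mean zero, $X(s)=2\,\mathbb E(h_s)_-\le2Z(s)^\alpha$. Hence $X(s)^2\le4X(s)^{1-\alpha}Z(s)^\alpha$, and Young's inequality gives

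$$
8\epsilon^{-2}X(s)^2\le\epsilon^{1+1/\alpha}X(s)+C_\epsilon Z(s).
$$

Insert this and (14) in (13), raise to the power $\alpha$, and average over the good times:

$$
X(6T)^\alpha\le(40\epsilon)^\alpha X(T)^\alpha+\epsilon^{1+\alpha}X(\epsilon T)^\alpha
+C_\epsilon\Big(Z(\epsilon T)^\alpha+\frac1T\int_T^{2T}Z(t)^\alpha dt\Big).
$$

Integration over $T\in(0,\infty)$ gives

$$
\frac16\int X^\alpha\le(40^\alpha+1)\epsilon^\alpha\int X^\alpha+C_\epsilon\int Z^\alpha.
$$

The integral $\int X^\alpha$ is finite because $X$ decays exponentially. Choosing $\epsilon$ small in terms of $\alpha$ proves the claim. ∎

*Proof of Claim 3.* It suffices to find an orthonormal eigenbasis of $A$ in which every vector is *balanced*, meaning that its $\mathsf y_j$ and $\mathsf z_j$ entries have equal absolute values for every $j$. Exchanging these entries then gives the required eigenbasis of $A'$.

Since $k$ is a power of two, there is a $k\times k$ Hadamard matrix $[\mathsf H_{lj}]$, with rows indexed by $0\le l<k$ and row $0$ all ones. The vectors

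$$
u_l=\sigma\sum_j\mathsf H_{lj}(\tau\mathsf x_j+\sigma\mathsf y_j),\qquad
v_l=\sigma\sum_j\mathsf H_{lj}(-\sigma\mathsf x_j+\tau\mathsf y_j),\qquad
w_l=\sigma\sum_j\mathsf H_{lj}\mathsf z_j
$$

form an orthonormal basis of $\mathbb R^{3k}$. The range of $E$ is spanned by the $u_l$ and $w_0$, and has dimension $k+1$. Its kernel is spanned by all the $v_l$ and by $w_1,\dots,w_{k-1}$, and has dimension $2k-1$.

The $2k$ vectors

$$
\frac{u_l\pm\sigma w_0}{\sqrt2}\qquad(0\le l<k)
$$

are balanced. Their outer products sum to $E$, because $k\sigma^2=1$. The $4k-4$ vectors

$$
\frac{v_l\pm\tau w_l}{\sqrt2},\qquad \frac{v_0\pm\tau w_l}{\sqrt{2(k-1)}}\qquad(1\le l<k)
$$

are also balanced. Their outer products sum to $I_{3k}-E$, because $\tau^2\big(1+\frac1{k-1}\big)=1$.

Suppose that the outer products of $N$ vectors sum to the projector onto a subspace of dimension $d$. In an orthonormal basis of that subspace, the vectors are the columns of a $d\times N$ matrix with orthonormal rows. Completing this matrix to an orthogonal one appends $N-d$ entries to each vector and makes the vectors orthonormal. This is Naimark's dilation.

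The first family needs $2k-(k+1)=k-1$ new entries, which we place on the auxiliary block $I_{k-1}$ of $A$. The second needs $(4k-4)-(2k-1)=2k-3$, which we place on the block $rI_{2k-3}$. We obtain orthonormal bases of the eigenspaces of $A$ for the eigenvalues $1$ and $r$. The original $3k$ entries are unchanged, so every basis vector is balanced. ∎
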